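# Simultaneous domination of James-Stein estimators with different shrinkage targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a $p$-variate normal mean with identity covariance and quadratic loss, $p\ge3$, we ask when one estimator can dominate the James-Stein estimators shrinking toward all points of a set $A$. The answer is governed by the Gaussian width $w(A)$. With absolute constants $c_0,C_0$, this is possible if $w(A)\le c_0/p$, even for the positive-part estimators, and impossible if $w(A)\ge C_0/p$. As $p\to\infty$ the best constants converge to two eigenvalues of the unit disc, $\kappa_-$ and $\kappa_+$, with $2.89<\kappa_-<\kappa_+<3.03$. Between them the answer depends on the shape of $A$. For a closed convex set with piecewise smooth boundary, we also show that the Kuriki-Takemura estimator has the least possible regret against the ordinary James-Stein estimators with targets in the set, up to an absolute factor and a term $O(1/p)$.

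## 1 Introduction

Suppose that we observe $x\sim N_p(\mu,I_p)$ with $p\ge3$, and that an estimator $\hat\mu$ is judged by $R(\hat\mu,\mu)=E_\mu\|\hat\mu-\mu\|^2$. Write $q=p-2$. Each target $a\in R^p$ gives a James-Stein estimator and its positive part,

$$\hat\mu_a=a+\Big(1-\frac{q}{\|x-a\|^2}\Big)(x-a),\qquad \hat\mu_a^+=a+\Big(1-\frac{q}{\|x-a\|^2}\Big)_+(x-a).$$

The first dominates $x$ (James and Stein (1961)), and the second dominates the first (Baranchik (1964)). The risks for two different targets cross, so choosing one target appears to mean giving up the advantage of the others.

Kuriki and Takemura (1997) replaced the point $a$ by a closed convex set. Their Theorem 4.1 shows that shrinkage toward a small ball about the origin dominates $\hat\mu_0$. For a ball of radius $r_0$, the unbiased estimate of this improvement is about $2r_0/\|x\|^3$ when $\|x\|$ is large. Moving the target from $0$ to $a$ changes the unbiased risk estimate by about $2q^2\langle a,x\rangle/\|x\|^4$, which decays at the same rate. This suggests that one estimator might improve on many targets at once.

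Call a nonempty set $A\subset R^p$ *compatible* if some estimator $\hat\mu$ satisfies

$$R(\hat\mu,\mu)\le R(\hat\mu_a,\mu)\qquad\text{for all } a\in A,\ \mu\in R^p .$$

Call it *strongly compatible* if some $\hat\mu$ satisfies $R(\hat\mu,\mu)<R(\hat\mu_a^+,\mu)$ for all $a\in A$ and all $\mu$. We show that both properties are almost determined by the Gaussian width

$$w(A)=E\sup_{a\in A}\langle a,z\rangle,\qquad z\sim N_p(0,I_p).$$

The critical width is of order $1/p$, uniformly over $p\ge3$ and over all shapes. For large $p$, every set with $w(A)\le2.89/p$ is strongly compatible, and no set with $w(A)\ge3.03/p$ is compatible. We identify both limiting constants and prove that they differ. Compatible sets are therefore small. For larger convex sets with piecewise smooth boundary, we determine the order of the unavoidable excess risk and show that the Kuriki-Takemura estimator attains it.

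Section 2 collects risk identities and defines the two constants. The threshold theorems are stated in Section 3.1, the dominating estimators are built in Section 3.2, and the converse is proved in Section 3.3. Section 3.4 treats larger convex sets. Section 4 finds the limiting threshold for balls and for configurations of fixed dimension, including a pair of targets. The longer arguments are in the appendices.

The domination results known to us concern a single target. Kubokawa (1994) and Maruyama and Takemura (2025, 2026) give classes of estimators dominating $\hat\mu_0$, and Maruyama and Strawderman (2005) give necessary conditions. Shao and Strawderman (1994) dominate $\hat\mu_0^+$. For several targets, the multiple shrinkage estimators of George (1986) and of Bhagwat, Strawderman and George (2026) are proved to be minimax, which compares them with $x$ and not with the single-target estimators. We know of no earlier result deciding whether even two distinct targets are compatible.

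## 2 Risk identities and an eigenvalue problem

The letters $c,C$ denote positive absolute constants that may change from line to line. Put $r=\|x\|$, $s=r^2$, $u=x/r$ and $\lambda=\|\mu\|^2$. Let $f_n$ be the $\chi^2_n$ density. The density of $s$ is $f_{p,\lambda}=Ef_{p+2N}$, where $N$ is Poisson with mean $\lambda/2$. Thus $f_{p,\lambda}/f_p$ is a power series in $s$ with non-negative coefficients.

Compatibility and width are translation invariant, so in proofs we assume $0\in A$. Put $h(\mu)=\sup_{a\in A}\langle a,\mu\rangle$ and $D=\sup_{a\in A}\|a\|$, and let $\bar h$ be the mean of $h$ on the unit sphere $S^{p-1}$. Then

$$w(A)=\bar h\,E\|z\|,\qquad \sqrt q\le E\|z\|\le\sqrt p,\qquad D\le\sqrt{2\pi}\,w(A), \tag{1}$$

the last because $w(\{0,a\})=\|a\|/\sqrt{2\pi}$. Stein's (1981) identity gives

$$R(\hat\mu_a^+,\mu)=p-E_\mu U(\|x-a\|^2),\qquad U(s)=\begin{cases}2p-s,& s\le q,\\ q^2/s,& s>q.\end{cases} \tag{2}$$

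**Lemma 2.1** *For all $a$ and $\mu$,*

$$R(\hat\mu_0,\mu)-R(\hat\mu_a,\mu)\ge\frac{q^2}{(p+\|\mu\|^2)^2}\big(2\langle a,\mu\rangle-\|a\|^2\big).$$

*Proof.* We have $R(\hat\mu_a,\mu)=p-\gamma(\|\mu-a\|^2)$, where

$$\gamma(\lambda)=q^2E\frac1{q+2N}=q^2\int_0^1\theta^{q-1}e^{-\lambda(1-\theta^2)/2}\,d\theta .$$

This function is convex, so it lies above its tangent at $\lambda$. By Jensen's inequality, $-\gamma'(\lambda)=q^2E[(q+2N)^{-1}(p+2N)^{-1}]\ge q^2/(p+\lambda)^2$. ∎

Our estimators perturb $\hat\mu_0^+$ both along rays and along spheres. Let $\nabla$ and $\Delta$ be the gradient and Laplacian of $S^{p-1}$, and consider

$$\hat\mu=\hat\mu_0^++\frac{\psi(s)}s\,x-V(x),\qquad V(x)=\frac r2\nabla\zeta_r(u). \tag{3}$$

**Lemma 2.2** *Let $\psi$ have bounded variation on $(0,\infty)$ and vanish near $0$. Let $\zeta_r\in C^2(S^{p-1})$, with $V(x)$ and $\Delta\zeta_r(u)$ bounded and measurable in $x$. Then*

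$$R(\hat\mu_0^+,\mu)-R(\hat\mu,\mu)=L_\lambda(\psi)-E_\mu\frac{\psi^2}s+E_\mu\big[\Delta\zeta_r(u)-\|V\|^2\big],$$

*where*

$$L_\lambda(\psi)=-4\int f_{p,\lambda}\,d\psi-2\int\frac{(q-s)_+}s\,\psi f_{p,\lambda}\,ds .$$

*Proof.* Since $V\perp x$, the difference of the losses is

$$-2\Big\langle x-\mu,\frac\psi sx\Big\rangle+2\min\Big(1,\frac qs\Big)\psi-\frac{\psi^2}s-2\langle\mu,V\rangle-\|V\|^2 .$$

By Stein's identity, extended to jumps by mollifying $\psi$, we have $E_\mu\langle x-\mu,\psi x/s\rangle=E_\mu[q\psi/s]+2\int f_{p,\lambda}\,d\psi$. Given $r$, the density of $u$ is proportional to $e^{r\langle\mu,u\rangle}$. Integration by parts on the sphere then gives $-2E_\mu\langle\mu,V\rangle=E_\mu\Delta\zeta_r(u)$. ∎

The next lemma lets $\psi$ pass from $0$ to a positive level with no first-order loss. Like the construction of Shao and Strawderman (1994), it uses an oscillation around the corner of $\hat\mu_0^+$ at $s=q$. Put

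$$s_*=q\exp\{1/(5\sqrt q)\}.$$

Then $\sqrt{s_*}\ge\sqrt q+1/10$, and Stirling's formula gives $f_p(s_*)\ge c/\sqrt p$.

**Lemma 2.3** *For each $p\ge3$ there is a function $\psi_0$ of bounded variation, equal to $0$ near $0$ and to $1$ on $[s_*,\infty)$, such that $|\psi_0|\le C$ and $L_\lambda(\psi_0)\ge0$ for all $\lambda$.*

Appendix A gives $\psi_0$ explicitly.

For lower bounds we use normal scale mixtures. Let $\mathcal Y$ be the class of nonzero Lipschitz functions on $[0,1]$ that vanish at $1$ and near $0$. For $0<v<1$ let $\Pi_v=N_p(0,\sigma^2I_p)$ with $\sigma^2=v^{-2}-1$. For $y\in\mathcal Y$ put

$$\pi_y=\int_0^1\Pi_v\,y(v)^2v^{-3}\,dv .$$

The following computation is of the kind used by Brown and Hwang (1982).

**Lemma 2.4** *For every estimator $\hat\mu$ and every $y\in\mathcal Y$,*

$$\int\{R(\hat\mu_0,\mu)-R(\hat\mu,\mu)\}\,\pi_y(d\mu)\le\frac4q\int_0^1vy'^2\,dv .$$

*Proof.* Scale $y$ so that $\pi_y$ is a probability measure. The Bayes estimator is $(1-E[v^2\mid x])x$, so the left side is at most $E\big[(E[q-sv^2\mid x])^2/s\big]$.

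The posterior density of $v$ is proportional to $y^2v^{q-1}e^{-sv^2/2}$, and $\partial_v(v^qe^{-sv^2/2})=(q-sv^2)v^{q-1}e^{-sv^2/2}$. Integration by parts gives $E[q-sv^2\mid x]=-2E[vy'/y\mid x]$. The claim follows from Jensen's inequality and $E[1/s\mid v]=v^2/q$. ∎

For a continuous function $W$ on $[0,1]$ that is positive on $[0,1)$, define

$$\kappa(W)=\inf_{y\in\mathcal Y}\frac{2\int_0^1vy'^2\,dv}{\int_0^1Wy^2\,dv}. \tag{4}$$

Regard $v$ as the squared radius in the unit disc of $R^2$. Then $\kappa(W)$ is the principal Dirichlet eigenvalue of minus one half of the Laplacian, with weight $W$. The requirement that $y$ vanish near $0$ does not affect the infimum, because a point has zero capacity. By Sturm's comparison theorem, for $0<\kappa<\kappa(W)$ the solution of

$$2(vy')'+\kappa Wy=0,\qquad y(0)=1, \tag{5}$$

is positive on $[0,1]$. Our constants are

$$\kappa_-=\kappa(1)=\frac{j_0^2}2=2.891\ldots,\qquad \kappa_+=\kappa\big(\sqrt{1-v^2}\big),$$

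where $j_0$ is the first positive zero of the Bessel function of order zero. Inserting the eigenfunction for $\kappa_+$ into the quotient for $\kappa_-$ shows that $\kappa_-<\kappa_+$. The trial function $y=(1-v)(1-2v/5)$ gives

$$\kappa_+\le\frac{59/75}{171\pi/400-406/375}<3.03 .$$

## 3 Compatible sets of targets

### 3.1 The critical width

The first theorem holds in every dimension.

**Theorem 3.1** *There are absolute constants $0<c_0<C_0$ such that, for every $p\ge3$ and every nonempty $A\subset R^p$:*

*(a) if $w(A)\le c_0/p$, then $A$ is strongly compatible;*

*(b) if $w(A)\ge C_0/p$, then $A$ is not compatible.*

The second gives the best constants in high dimension.

**Theorem 3.2** *Fix $\kappa>0$. The following hold for all $p\ge p_0(\kappa)$.*

*(a) If $\kappa<\kappa_-$, every nonempty $A$ with $w(A)\le\kappa/p$ is strongly compatible.*

*(b) If $\kappa>\kappa_+$, no $A$ with $w(A)\ge\kappa/p$ is compatible.*

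*(c) If $\kappa>\kappa_-$, some finite set $A$ with $w(A)\le\kappa/p$ is not compatible.*

*(d) If $\kappa<\kappa_+$, a ball with $w(A)=\kappa/p$ is strongly compatible.*

Parts (a) and (b) of both theorems are proved in the next two subsections. Part (c) is proved in Appendix B, and part (d) follows from Theorem 4.1.

**Remark 3.1** Passing to the convex hull does not change the width, so the set in (c) can be taken to be a polytope. Both limiting constants are the same for the ordinary and the positive-part estimators.

### 3.2 Construction of dominating estimators

We choose the tangential term in (3) so that only the spherical mean of a required gain remains to be supplied. The radial term supplies it by solving a Riccati equation. Differential inequalities for risk improvement are studied by Brown (1988). Maruyama and Takemura (2025) also combine a differential equation with the monotone likelihood ratio.

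For a function $Q$ on $R^p$, let $\bar Q(r)$ be the mean, and $\Lambda(r)$ the Lipschitz constant, of $u\mapsto Q(ru)$ on $S^{p-1}$.

**Lemma 3.1** *Fix $W$ as in (4), $0<\kappa<\kappa(W)$ and $B\ge1$. Let $Q$ be bounded and measurable. Suppose that*

$$\bar Q(r)+\frac{r^2\Lambda(r)^2}{4q^2}\le\frac{2\kappa\sqrt q}{r^3}\,W\Big(\frac{\sqrt q}r\Big)\qquad\text{for } r^2>s_*, \tag{6}$$

*and that $Q(x)\le F(s)$ for $s\le s_*$, where $F\ge0$ and*

$$\int_0^{s_*}Ff_p\,ds\le\frac{B\kappa}{\sqrt p}. \tag{7}$$

*If $p\ge p_0(W,\kappa,B)$, some estimator of the form (3) satisfies*

$$R(\hat\mu_0^+,\mu)-R(\hat\mu,\mu)>E_\mu Q(x)\qquad\text{for all }\mu .$$

*If $W\equiv1$ and $\kappa\le c/B$, this holds for every $p\ge3$.*

*Proof.* Put $\zeta_r=0$ for $r^2\le s_*$. For $r^2>s_*$ put

$$\zeta_r=-\int_0^\infty e^{\tau\Delta}\{Q(r\,\cdot)-\bar Q(r)\}\,d\tau .$$

Then $\Delta\zeta_r=Q(r\,\cdot)-\bar Q(r)$, and $\zeta_r\in C^2$ by elliptic regularity. The Ricci curvature of $S^{p-1}$ is $q$. The Bakry-Émery bound therefore says that $e^{\tau\Delta}$ multiplies Lipschitz constants by at most $e^{-q\tau}$ (Bakry, Gentil and Ledoux (2014), Section 3.2). Hence $\|V\|\le r\Lambda(r)/(2q)$, which is bounded by (6).

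Let $y$ solve (5). For $s\ge q$ put

$$\Psi(s)=-\frac{2vy'(v)}{y(v)},\qquad v=\sqrt{q/s}.$$

Since $-2vy'=\kappa\int_0^vWy$, we have $0\le\Psi\le\Psi_{\max}$, where $\Psi_{\max}$ depends only on $W$ and $\kappa$. If $W\equiv1$ and $\kappa\le1$, then $1/2\le y\le1$ and we may take $\Psi_{\max}=2\kappa$. Equation (5) gives $d\Psi/dv=\kappa W+\Psi^2/(2v)$, that is,

$$-4\frac{d\Psi}{ds}-\frac{\Psi^2}s=\frac{2\kappa\sqrt q}{r^3}W(v). \tag{8}$$

Define $M$ by $4Mf_p(s_*)=2B\kappa/\sqrt p$, so that $M\le CB\kappa$. Set

$$\psi=\{\Psi(s_*)+M\}\psi_0\ \text{ on }(0,s_*),\qquad \psi=\Psi\ \text{ on }[s_*,\infty).$$

Equivalently, $\psi=\{\Psi(s_*)+M\}\psi_0+\{\Psi-\Psi(s_*)-M\}1_{\{s\ge s_*\}}$. Lemma 2.3 gives

$$L_\lambda(\psi)\ge4Mf_{p,\lambda}(s_*)-4E_\mu\big[\Psi'(s)1_{\{s>s_*\}}\big].$$

By Lemma 2.2, (6) and (8),

$$R(\hat\mu_0^+,\mu)-R(\hat\mu,\mu)-E_\mu Q\ge4Mf_{p,\lambda}(s_*)-\int_0^{s_*}\Big(F+\frac{\psi^2}s\Big)f_{p,\lambda}\,ds .$$

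The ratio $f_{p,\lambda}/f_p$ is nondecreasing, and $\int s^{-1}f_p\,ds=1/q$. So the right side is at least

$$\frac{f_{p,\lambda}(s_*)}{f_p(s_*)}\Big\{\frac{B\kappa}{\sqrt p}-\frac{C(\Psi_{\max}+B\kappa)^2}p\Big\}.$$

This is positive in both of the stated cases. ∎

*Proof of Theorems 3.1(a) and 3.2(a).* Write $w=w(A)$ and suppose that $D\le1/10$. Define

$$Q(x)=\begin{cases}2q^2h(u)/r^3+5q^2D^2/r^4,& s>s_*,\\[2pt] 2D\sqrt{s_*}+4\cdot1_{\{\sqrt q<r\le\sqrt q+D\}},& s\le s_*.\end{cases}$$

We claim that $U(\|x-a\|^2)-U(s)\le Q(x)$ for all $a\in A$. Note that $\|x-a\|^2\ge r^2-2rh(u)$ and $0\le h(u)\le D$.

If $s>s_*$, then $\|x-a\|^2>q$ and $h(u)/r\le1/10$. The claim follows from $(1-2\theta)^{-1}\le1+2\theta+5\theta^2$ for $0\le\theta\le1/10$. If $s\le s_*$, it follows because $U(s)-4\cdot1_{\{s\le q\}}$ is nonincreasing and 1-Lipschitz. By (2),

$$R(\hat\mu_0^+,\mu)-R(\hat\mu_a^+,\mu)\le E_\mu Q\qquad\text{for all } a\in A .$$

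It remains to apply Lemma 3.1 with $W\equiv1$ and a constant $\kappa'$ in place of $\kappa$. We have $\Lambda(r)\le2q^2D/r^3$. By (1), the left side of (6) is at most

$$\frac{2q^2\bar h}{r^3}+\frac{6q^2D^2}{r^4}\le\frac{2\sqrt q}{r^3}\,qw(1+6\pi w).$$

Thus (6) holds if $qw(1+6\pi w)\le\kappa'$. The density of $\|z\|$ is bounded uniformly in $p$. Hence, with $F=Q$, the integral in (7) is then at most $CD\sqrt p\le B\kappa'/\sqrt p$ for an absolute $B$.

For Theorem 3.1(a), take $\kappa'=c/B$ and $c_0$ small enough. For Theorem 3.2(a), take $\kappa'\in(\kappa,\kappa_-)$ and $p$ large. In both cases $D\le1/10$ by (1). ∎

**Remark 3.2** The constant $c_0$ given by this proof is very small. The estimator is also discontinuous, so it serves to prove existence and is not meant for practical use.

### 3.3 Bounding the width of a compatible set

*Proof of Theorems 3.1(b) and 3.2(b).* Let $\hat\mu$ show that $A$ is compatible, and put $G(\mu)=R(\hat\mu_0,\mu)-R(\hat\mu,\mu)$. Lemma 2.1 gives

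$$G(\mu)\ge\frac{q^2}{(p+\|\mu\|^2)^2}\sup_{a\in A}\big(2\langle a,\mu\rangle-\|a\|^2\big)\ge0 . \tag{9}$$

We first bound $D$. Take $a\in A$ with $\delta=\|a\|>0$, and put $v_1=1/(2+2\delta)$. For $v\le v_1$ we have $\sigma\ge1/(2v)\ge\delta$. Write $\mu=\sigma z$. The event $\{\langle a,z\rangle\ge\delta,\ \|z\|^2\le10p\}$ has probability at least $1/20$. On it,

$$2\langle a,\mu\rangle-\delta^2\ge\frac\delta{2v},\qquad p+\|\mu\|^2\le\frac{10p}{v^2}.$$

Therefore $\int G\,d\Pi_v\ge c\delta v^3$.

Let $y$ equal $1$ on $[v_1/2,v_1]$, vanish at $1$ and on $[0,v_1^2/2]$, and be affine in $\log v$ on the two remaining intervals. Then $\int vy'^2\,dv=2/\log(1/v_1)$, and Lemma 2.4 yields

$$\frac\delta{1+\delta}\log(2+2\delta)\le\frac Cp .$$

This forces $\delta\le C$ and then $\delta\le C/p$. Hence $D\le C/p$.

Next define

$$e_p(v)=\frac1{E\|z\|}\int\frac{q^2\|\mu\|}{(p+\|\mu\|^2)^2}\,\Pi_v(d\mu)>0 .$$

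By the law of large numbers and bounded convergence,

$$e_p(v)\to\frac\sigma{(1+\sigma^2)^2}=v^3\sqrt{1-v^2}\qquad(p\to\infty). \tag{10}$$

Under $\Pi_v$ the length and direction of $\mu$ are independent. So (9) gives $\int G\,d\Pi_v\ge2w(A)e_p(v)-D^2$. By Lemma 2.4, for every $y\in\mathcal Y$,

$$w(A)\int_0^1e_py^2v^{-3}\,dv\le\frac2q\int_0^1vy'^2\,dv+\frac C{p^2}\int_0^1y^2v^{-3}\,dv .$$

Thus the supremum $\bar w_p$ of the widths of compatible sets is finite for each $p\ge3$. By (10), Fatou's lemma and (4), $\limsup p\bar w_p\le\kappa_+$. This proves Theorem 3.2(b), and also Theorem 3.1(b) with $C_0=1+\sup_pp\bar w_p$. ∎

### 3.4 Regret for larger convex sets

Above the critical width some excess risk is unavoidable. We measure it by

$$\rho(\hat\mu,K)=\sup_{\mu\in R^p}\ \sup_{a\in K}\{R(\hat\mu,\mu)-R(\hat\mu_a,\mu)\}.$$

Let $K$ be a nonempty closed convex set with piecewise smooth boundary in the sense of Kuriki and Takemura (1997), Assumption 2.1. This means that the boundary points with $m$-dimensional normal cone form a $(p-m)$-dimensional $C^2$ manifold with finitely many components.

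Let $x_K$ be the projection of $x$ onto $K$. Their average codimension is $d(x)=m+\operatorname{tr}H(I+H)^{-1}$ for $x\notin K$, and $d=0$ on $K$. Here $m$ is the dimension of the normal cone at $x_K$, and $H\ge0$ is the second fundamental form with respect to $x-x_K$. Their Theorem 3.2 implies that

$$\hat\mu^\dagger=x-\frac{(d-2)_+}{\|x-x_K\|^2}(x-x_K)\quad\text{satisfies}\quad R(\hat\mu^\dagger,\mu)\le p-E_\mu\frac{(d-2)_+^2}{\|x-x_K\|^2}, \tag{11}$$

where both fractions are read as $0$ on $K$.

For almost every $x\notin K$, the nonzero eigenvalues of the derivative of $x_K$ are those of $(I+H)^{-1}$. Hence $p-d(x)=\operatorname{div}x_K\ge0$ a.e., and

$$\operatorname{df}(K)=\sup_\mu E_\mu[p-d(x)]$$

is the largest value of the degrees of freedom of the projection (Meyer and Woodroofe (2000)).

**Theorem 3.3** *For all $p\ge3$ and all such $K$,*

$$c\operatorname{df}(K)-\frac Cp\le\inf_{\hat\mu}\rho(\hat\mu,K)\le\rho(\hat\mu^\dagger,K)\le4\operatorname{df}(K)+\frac Cp .$$

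*In particular, $\hat\mu^\dagger$ is optimal up to an absolute factor once $p\operatorname{df}(K)$ exceeds an absolute constant.*

*Proof.* Put $k=p-d$. For $a\in K$ we have $\|x-x_K\|\le\|x-a\|$, so (11) gives

$$R(\hat\mu^\dagger,\mu)-R(\hat\mu_a,\mu)\le E_\mu\frac{q^2-(q-k)_+^2}{\|x-a\|^2}\le E_\mu\frac{\min(2qk,q^2)}{\|x-a\|^2}.$$

The region $\|x-a\|^2\ge q/2$ contributes at most $4E_\mu k$. By stochastic monotonicity in the noncentrality, the rest contributes at most $q^2\int_0^{q/2}s^{-1}f_p\,ds=q\Pr(\chi_q^2<q/2)\le C/p$. This proves the upper bound.

For the lower bound, fix $\mu'$ and translate so that its projection onto $K$ is the origin. Put

$$\Phi(z)=\sup_{a\in K}\big(2\langle a,z\rangle-\|a\|^2\big),$$

a functional closely related to the one in Chatterjee (2014). The point $a=(\mu'+z)_K$ satisfies $\|a\|^2\le\langle a,z\rangle$, since projections are firmly nonexpansive. Stein's identity then gives $E_{\mu'}k=E\langle a,z\rangle\le E\Phi(z)$.

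Because $K$ is convex and contains $0$, we have $0\le\Phi(z)\le\Phi(\theta z)\le\theta^2\Phi(z)$ for $\theta\ge1$. Let $\bar\Phi$ be the mean of $\Phi$ on the sphere of radius $\sqrt p$. Then $E\Phi(z)\le\bar\Phi\,E\max(1,\|z\|^2/p)\le2\bar\Phi$.

Fix $y\in\mathcal Y$, supported in $[1/4,1/2]$, for which $\pi_y$ is a probability measure. This measure is spherically symmetric and gives mass at least $c$ to $\{p\le\|\mu\|^2\le150p\}$. By Lemmas 2.1 and 2.4, every $\hat\mu$ satisfies

$$\rho(\hat\mu,K)+\frac Cp\ge\int\frac{q^2\Phi(\mu)}{(p+\|\mu\|^2)^2}\,\pi_y(d\mu)\ge c\bar\Phi\ge\frac c2E_{\mu'}k .$$

Take the supremum over $\mu'$. ∎

## 4 Examples

Section 3.2 compares unbiased risk estimates pointwise in $x$, and this leads to $\kappa_-$. For the two families below, comparing the risks themselves raises the threshold to $\kappa_+$. Put

$$t=1+\lambda/p,\qquad \xi=t^2\min(1,q^2/s^2).$$

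**Lemma 4.1** *(a) As $p\to\infty$, $E_\mu(\xi-1)^2\to0$ uniformly in $\mu$.*

*(b) Let $0<\kappa<\kappa_+$. Let $A_p\subset R^p$ contain $0$ and have diameter $O(1/p)$, and let $h_p$ be the support function of $pA_p$. Suppose that for each $\eta\in(0,1)$ and all large $p$ there is a continuous function $J$ on $R^p$ such that:*

*(i) $|J(x)|\le C_\eta(1+\|x\|)$, and $J$ is $C_\eta$-Lipschitz on every sphere about $0$, with $C_\eta$ independent of $p$;*

*(ii) $\bar J(\sqrt{q\theta})\le\kappa(\sqrt{\theta-1}+\eta\sqrt\theta)$ for all $\theta\ge1$;*

*(iii) $E_\mu[\xi J(x)]\ge(1-\eta)h_p(\mu)$ for all $\mu$.*

*Then $A_p$ is strongly compatible for all large $p$.*

See Appendix C for the proof.

### 4.1 A ball of targets

**Theorem 4.1** *Fix $\kappa>0$. For all large $p$, a ball of radius $\kappa p^{-3/2}$ is strongly compatible if $\kappa<\kappa_+$, and is not compatible if $\kappa>\kappa_+$.*

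*Proof.* The width is $(\kappa+o(1))/p$, so the second assertion follows from Theorem 3.2(b).

For the first, $h_p(\mu)=\kappa\sqrt{t-1}$. Take $J=\kappa\{\sqrt{(s/q-1)_+}+\eta\}$, which satisfies (i) and (ii). Uniformly in $\mu$,

$$E_\mu\big(\sqrt{(s/q-1)_+}-\sqrt{t-1}\big)^2\le E_\mu|s/q-t|\le\frac{\sqrt{2p+4\lambda}+2t}q=o(1)\,t .$$

Hence $J(x)/\{h_p(\mu)+\kappa\eta\}\to1$ in $L^2$, uniformly in $\mu$. With Lemma 4.1(a) this gives (iii). ∎

### 4.2 Targets in a subspace of fixed dimension

**Theorem 4.2** *Fix $m$ and a bounded set $A_0\subset R^m$ with at least two points, and embed $R^m$ in $R^p$. For all large $p$, the set $p^{-1}A_0$ is strongly compatible if $w(A_0)<\kappa_+$, and is not compatible if $w(A_0)>\kappa_+$.*

*Proof.* The second assertion again follows from Theorem 3.2(b). For the first, assume $0\in A_0$ and put $\kappa=w(A_0)$. Let $h$ be the support function of $A_0$ and $\varphi$ the standard normal density on $R^m$. We construct an approximate deconvolution of $h$.

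The continuous function $g=h*\varphi-h$ satisfies $0\le g\le\kappa$, by convexity and subadditivity of $h$. Given $\varepsilon>0$, choose a continuous $g_1$ of compact support with $0\le g_1\le g$, and with $g_1=g$ on the ball of radius $1/\varepsilon$.

The Fourier transform of $\varphi$ has no zeros. By the Hahn-Banach theorem, $C_c^\infty*\varphi$ is therefore uniformly dense among continuous functions vanishing at infinity. Choose $J_1\in C_c^\infty(R^m)$ with $|J_1*\varphi-g_1|\le\varepsilon$, and put $J=h-J_1+2\varepsilon$. Then $J$ is Lipschitz, and on $R^m$

$$h(\mu)+\varepsilon\le(J*\varphi)(\mu)\le h(\mu)+3\varepsilon+\kappa\varepsilon\|\mu\| . \tag{12}$$

Regard $J$ as a function of the first $m$ coordinates of $R^p$. Condition (i) holds. Let $z'$ consist of the first $m$ coordinates of $z$. By (12),

$$EJ(\sqrt\theta z')=E(J*\varphi)(\sqrt{\theta-1}\,z')\le\kappa\sqrt{\theta-1}+(3+\kappa\sqrt m)\varepsilon\sqrt\theta .$$

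The spherical mean $\bar J(\sqrt{q\theta})=EJ(\sqrt{q\theta}\,z'/\|z\|)$ differs from the left side by $o(1)\sqrt\theta$, uniformly in $\theta$. So (ii) holds if $\varepsilon$ is small and $p$ is large.

Finally, $E_\mu J\ge h_p(\mu)+\varepsilon\ge\varepsilon$, and the variance of $J(x)$ is bounded uniformly in $\mu$ and $p$. Thus $(E_\mu J^2)^{1/2}$ is at most a fixed multiple of $E_\mu J$. Lemma 4.1(a) and the Cauchy-Schwarz inequality give $E_\mu[\xi J]\ge(1-o(1))E_\mu J$, which implies (iii). ∎

**Remark 4.1** For a pair of targets, Theorem 4.2 gives the limiting critical distance $\sqrt{2\pi}\,\kappa_+/p$. The constant lies between $7.2$ and $7.6$.

## A Proof of Lemma 2.3

Put $\omega(s)=f_p(\min(s,q))$. Since $f_p'/f_p=(q-s)/(2s)$, we can write

$$L_\lambda(\psi)=-4\int\frac{f_{p,\lambda}}\omega\,d(\omega\psi).$$

Let $\tau=1/(10\sqrt q)$ and $s_j=qe^{j\tau}$ for $-3\le j\le2$, so that $s_2=s_*$. Let $(n_{-3},\dots,n_2)=(-1,5,-10,10,-5,1)$. For $b>0$ define

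$$\psi_0(s)=-\frac b{\omega(s)}\sum_{j:\,s_j\le s}n_j\frac{\omega(s_j)}{f_p(s_j)} .$$

Then $L_\lambda(\psi_0)=4b\sum_jn_j(f_{p,\lambda}/f_p)(s_j)$. This is non-negative, because $f_{p,\lambda}/f_p$ has non-negative Taylor coefficients and

$$\sum_jn_js_j^k=s_{-3}^k(e^{k\tau}-1)^5\ge0\qquad(k=0,1,\dots).$$

Put $\beta_j=\log\{f_p(q)/f_p(s_j)\}=\frac q2(e^{j\tau}-1-j\tau)$. Since $\sum n_j=0$, for $s\ge s_*$ we have

$$\psi_0(s)=\frac b{f_p(q)}\big\{5(e^{\beta_1}-1)-(e^{\beta_2}-1)\big\}.$$

Here $\beta_1\ge1/400$ and $\beta_2\le(e^{0.2}-1.2)/2<0.011$, so the expression in braces exceeds $0.001$. We can therefore make $\psi_0=1$ on $[s_*,\infty)$ with $0<b\le1000f_p(q)$. As $\beta_{-3}\le9/400$, the function $\psi_0$ is bounded by an absolute constant. ∎

## B Proof of Theorem 3.2(c)

We replace $\pi_y$ by a finitely supported prior with almost the same Bayes risk, and we point one target toward each support point. The approximation is the soft covering argument of Wyner (1975) and Han and Verdú (1993).

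### B.1 A random set of targets

Choose $\kappa_1\in(\kappa_-,\kappa)$ and $y\in\mathcal Y$ with $\kappa_1\int y^2\,dv>2\int vy'^2\,dv$. Scale $y$ so that $\pi=\pi_y$ is a probability measure, and let its support lie in $[v_0,1]$ with $v_0>0$.

For a partition $v_0<v_1<\dots<v_n=1$ and $\eta>0$, put $\alpha_i=(1-e^{-6\eta}v_{i-1}^2)^{1/2}$. If the partition is fine and $\eta$ is small, dominated convergence gives

$$\kappa_1\sum_i\frac1{\alpha_i}\int_{v_{i-1}}^{v_i}\sqrt{1-v^2}\,y^2\,dv>2\int_0^1vy'^2\,dv . \tag{13}$$

These choices stay fixed as $p\to\infty$.

Let $\pi_i$ be the part of $\pi$ coming from $v\in[v_{i-1},v_i]$, and let $m_i$ be its mass. Discard indices with $m_i=0$. Draw independent points $\mu_{ij}$ from $\pi_i/m_i$ for $1\le j\le N_i=\lceil(e^{2\eta}/v_{i-1})^p\rceil$. Put

$$\varepsilon_i=\frac{\kappa_1p^{-3/2}}{\alpha_i},\qquad a_{ij}=\varepsilon_i\frac{\mu_{ij}}{\|\mu_{ij}\|},\qquad A=\{0\}\cup\{a_{ij}\},\qquad \pi^*=\sum_{i,j}\frac{m_i}{N_i}\delta_{\mu_{ij}} .$$

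A cap $\{u\in S^{p-1}:u_1\ge\alpha\}$, $0<\alpha<1$, lies in a ball of radius $\sqrt{1-\alpha^2}$. By monotonicity of surface area for convex bodies, its normalized measure is at most $(1-\alpha^2)^{(p-1)/2}$. So $h(u)>\kappa_1p^{-3/2}$ only on a set of measure at most

$$\sum_iN_i(e^{-3\eta}v_{i-1})^{p-1}=O(e^{-\eta p}).$$

Also $h(u)=O(p^{-3/2})$ on the whole sphere. Hence, for large $p$, every realization has $w(A)\le\kappa/p$.

### B.2 Comparison of the two priors

Let $\varphi$ be the standard normal density on $R^p$. Put $T(\mu)=(1,\mu,\|\mu\|^2)1_{\{\|\mu\|\le p\}}\in R^{p+2}$, so that $\|T\|\le2p^2$. Define

$$Y=\int\Big\|\int T(\mu)\varphi(x-\mu)\,(\pi^*-\pi)(d\mu)\Big\|\,dx .$$

We claim that $EY$ is exponentially small in $p$. It suffices to treat each index $i$ separately.

Let $\varphi_i$ be the density of $N_p(0,v_{i-1}^{-2}I_p)$, and let $\bar\varphi_i$ be the marginal density of $x$ under $\pi_i/m_i$. On the set

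$$\Omega_i=\{(x,\mu):v_{i-1}^2\|x\|^2-\|x-\mu\|^2\le2\eta p\}$$

we have $\varphi(x-\mu)\le e^{-\eta p}N_i\varphi_i(x)$. Split the kernel $\varphi(x-\mu)$ according to $\Omega_i$.

For fixed $x$, the part on $\Omega_i$ is $m_i$ times a centered average of $N_i$ independent vectors. Its root mean square is at most $2p^2e^{-\eta p/2}\{\varphi_i(x)\bar\varphi_i(x)\}^{1/2}$, whose integral is at most $2p^2e^{-\eta p/2}$.

The other part contributes at most $4p^2\Pr(\Omega_i^c)$ to $EY$. Given $v\ge v_{i-1}$, both $v^2\|x\|^2$ and $\|x-\mu\|^2$ are $\chi^2_p$ variables. Hence $\Pr(\Omega_i^c)\le\Pr(|\chi_p^2-p|>\eta p)$, and the claim follows.

Now let $\hat\mu$ be any estimator, and let $\tilde\mu$ be its projection onto the ball of radius $p$ about $0$. For $\|\mu\|\le p$,

$$\|\hat\mu-\mu\|^2\ge\|\tilde\mu-\mu\|^2=\big\langle(\|\tilde\mu\|^2,-2\tilde\mu,1),T(\mu)\big\rangle,$$

and the first vector in the inner product has norm at most $2p^2$. For $\|\mu\|>p$ we have $\|\tilde\mu-\mu\|^2\le4\|\mu\|^2$, and the $\pi$-integral of this bound over that region is exponentially small. Applying Lemma 2.4 to $\tilde\mu$, we obtain

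$$\int R(\hat\mu,\mu)\,d\pi^*+2p^2Y\ge\int R(\hat\mu_0,\mu)\,d\pi-\frac4q\int_0^1vy'^2\,dv-o(1/p). \tag{14}$$

The right side depends neither on $\hat\mu$ nor on the sample.

### B.3 Conclusion

Put $g_i(\mu)=2\varepsilon_iq^2\|\mu\|/(p+\|\mu\|^2)^2-\varepsilon_i^2$ and

$$Z=\sum_{i,j}\frac{m_i}{N_i}\{R(\hat\mu_0,\mu_{ij})-g_i(\mu_{ij})\}+2p^2Y .$$

If $A$ is compatible, Lemma 2.1 at the pairs $(a_{ij},\mu_{ij})$ shows that $Z$ is at least the right side of (14). On the other hand,

$$EZ=\int R(\hat\mu_0,\mu)\,d\pi-\sum_i\int g_i\,d\pi_i+o(1/p).$$

We have $\int g_i\,d\Pi_v=2\varepsilon_iE\|z\|\,e_p(v)-\varepsilon_i^2$. By (10), (13) and Fatou's lemma,

$$\liminf_{p\to\infty}\ p\sum_i\int g_i\,d\pi_i>4\int_0^1vy'^2\,dv .$$

So for large $p$, $EZ$ is smaller than the right side of (14). Some realization of $A$ is therefore not compatible. ∎

## C Proof of Lemma 4.1

### C.1 Proof of (a)

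For each fixed $j$ we claim that, uniformly in $\lambda$,

$$E_\mu\Big(\frac{p+\lambda}s\Big)^j=E\prod_{i=1}^j\frac{p+\lambda}{p+2N-2i}\to1\qquad(p\to\infty). \tag{15}$$

Jensen's inequality shows that the left side is at least $1$. On the event $2N\ge\lambda-\varepsilon(p+\lambda)$, each factor is at most $(1-\varepsilon-2j/p)^{-1}$. The complement has probability at most $e^{-\varepsilon^2(p+\lambda)/4}$, and there the product is at most $(p+\lambda)^j$. This proves (15).

The cases $j=2,4$ show that $(tq/s)^2\to1$ in $L^2$, uniformly in $\mu$. Since $t\ge1$, we have $|\xi-1|\le|(tq/s)^2-1|$. ∎

### C.2 Proof of (b)

Put $\gamma_+(\lambda)=E_\mu U(s)$. From $\partial_\lambda f_{p,\lambda}=-\partial_sf_{p+2,\lambda}$ we get

$$-\gamma_+'(\lambda)=\int\min(1,q^2/s^2)f_{p+2,\lambda}\,ds+4f_{p+2,\lambda}(q).$$

Use $s^{-2}f_n(s)=f_{n-4}(s)/\{(n-2)(n-4)\}$ in the Poisson mixture, together with $\sup f_n\le C/\sqrt n$ for $n\ge2$. By (15), uniformly in $\lambda$,

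$$0\le-\gamma_+'(\lambda)\le\Big(1+\frac C{\sqrt p}\Big)E\frac{q^2}{(q+2N)(p+2N)}\le\frac{1+o(1)}{t^2}.$$

For $a\in A_p$ we have $\|\mu-a\|^2\ge\lambda-2h_p(\mu)/p$, and $h_p(\mu)/p=O(\sqrt\lambda/p)=o(p+\lambda)$. Therefore, uniformly in $a$ and $\mu$,

$$R(\hat\mu_0^+,\mu)-R(\hat\mu_a^+,\mu)\le(1+o(1))\frac{2h_p(\mu)}{pt^2}. \tag{16}$$

Put $W=\sqrt{1-v^2}+2\eta$ and $\kappa'=(1+3\eta)\kappa$. By (4), $1/\kappa(W)\le1/\kappa_++2\eta/\kappa_-$. We can thus fix $\eta\le1/3$ so small that $\kappa'<\kappa(W)$. Define the bounded function

$$Q(x)=\frac{2(1+3\eta)}p\min(1,q^2/s^2)\,J(x).$$

For $s>s_*$ and $v=\sqrt{q/s}$, conditions (i) and (ii) give

$$\bar Q(r)\le\frac{2\kappa'}qv^3\big(\sqrt{1-v^2}+\eta\big),\qquad \frac{r^2\Lambda(r)^2}{4q^2}\le\frac{4C_\eta^2v^4}{p^2}.$$

The right side of (6), with $\kappa'$ in place of $\kappa$, is $2\kappa'v^3W(v)/q$. So (6) holds for large $p$. For $s\le s_*$, condition (i) gives $Q=O(p^{-1/2})$, so (7) holds with a constant $F$ and with $B$ independent of $p$.

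Lemma 3.1 and (iii) now provide an estimator with

$$R(\hat\mu_0^+,\mu)-R(\hat\mu,\mu)>E_\mu Q\ge(1+\eta)\frac{2h_p(\mu)}{pt^2}\qquad\text{for all }\mu .$$

By (16), $A_p$ is strongly compatible for large $p$. ∎
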